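# Saturating Message-Interception Smoothing: A Graph-Independent Limit on Sampling-Based Certificates for Reversible Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-interception smoothing (Scholten et al., 2022) certifies a $k$-layer graph neural network (GNN) by deleting edges with probability $p_d$ and ablating nodes with probability $p_a$. Its authors determine the largest certifiable radius only for $p_d=0$. We treat $0<p_d<1$. Let $R=1/((1-p_a)(1-p_d)^k)$. We prove that on every graph, some $\lceil\Gamma R\rceil$ attackable nodes reach the target with the same probability as all attackable nodes together, up to an error $\epsilon$. The factor $\Gamma$ depends only on $\epsilon$ and $p_d$.

Consequently, if the attackable nodes can reverse a prediction with margin above $2\epsilon$, no certificate that sees the GNN only through smoothed copies of the clean graph can certify radius $\lceil\Gamma R\rceil$. The original certificate attains about $R\ln2$ on suitable graphs, so the order is sharp for fixed $\epsilon$ and $p_d$. Our general $\Gamma$ is very large. For two-layer GNNs and for trees, $\Gamma=1/\epsilon-1$ suffices, and at $p_d=1/2$ deep trees require order $1/\epsilon$.

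## 1 Introduction

A perturbed node can change the prediction of a GNN only if one of its messages arrives at the target. Scholten et al. (2022) turn this fact into a certificate. They delete edges and mask features at random, and bound the probability $\Delta(\rho)$ that a message from $\rho$ adversarial nodes gets through. Without edge deletion, they show that their certificate cannot reach radius $\rho$ once $p_a^\rho\le1/2$. With edge deletion, they note that the largest radius varies with the graph and the target, and leave it undetermined.

This leaves several routes to larger radii. One can sparsify the graph, compute $\Delta(\rho)$ exactly, or extract more information from the samples. Paths that share edges look especially promising, because one deletion then intercepts many messages. If a bottleneck cuts off all attackable nodes most of the time, every radius can be certifiable. In that case, however, these nodes cannot change the smoothed prediction at all.

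How much can be gained when the attackable nodes do matter? A single message on a path of length $k$ arrives with probability $1/R$, so about $R$ nodes on disjoint paths break the certificate. We show that for fixed $p_d$ and a fixed margin, no arrangement of shared edges raises this number by more than a constant factor. The constant is independent of the graph, the depth and the ablation probability.

We make three contributions:

- **Saturation.** For fixed $0<p_d<1$ and $\epsilon$, on every graph, $O(R)$ nodes come within $\epsilon$ of the arrival probability of the whole attack surface (Theorem 1).
- **A limit on certificates.** For predictions that are reversible with a fixed margin, this bounds the radius of every sampling-based certificate (Corollary 1).
- **Matching examples.** The order $R$ is attained for all parameters, and at $p_d=1/2$ a factor of order $1/\epsilon$ is unavoidable (Propositions 2 and 3).

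## 2 Preliminaries and Background

**Threat model.** Fix a finite attributed graph $G$, directed or undirected, and a target node $v$. The *attack surface* $W$ is any set of nodes, for example all nodes or all second-hop neighbors. An adversary with integer budget $\rho$ replaces the features of at most $\rho$ nodes of $W$ by arbitrary real vectors.

**Message-interception smoothing.** The random graph $\phi(G)$ arises by deleting each edge with probability $p_d$ and replacing each feature vector by an ablation token with probability $p_a$, all independently. An undirected edge may use one coin, or one coin per direction. Throughout, $k\ge1$, $0<p_d<1$, $0\le p_a<1$, and
$$q=1-p_d,\qquad a=1-p_a,\qquad R=\frac1{aq^k}.$$
For a $k$-layer message-passing GNN $f$, let $p_{v,y}(G)=P(f_v(\phi(G))=y)$. The smoothed classifier $g$ predicts the most likely class, and $y^*=g_v(G)$.

**Interception certificates.** Let $d(u)$ be the length of a shortest path of kept edges from $u$ to $v$. For $B\subseteq W$, let $E(B)$ be the event that some non-ablated $w\in B$ has $d(w)\le k$. On its complement $\bar E(B)$, the features of $B$ do not affect $f_v$. Define
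$$\Delta(\rho)=\max_{B\subseteq W,\ |B|\le\rho}P(E(B)),\qquad \Delta_\infty=P(E(W)).$$
Scholten et al. (2022) certify radius $\rho$ when
$$p_{v,y^*}(G)-\max_{y\ne y^*}p_{v,y}(G)>2\Delta(\rho).\tag{1}$$
In practice they replace $\Delta(\rho)$ by a *multiplicative bound*, which treats all paths as independent.

## 3 Saturation of Adversarial Messages

We build attacks one node at a time. The *gap* of a set $B$ is $\delta(B)=\Delta_\infty-P(E(B))$. Adding $w\in W\setminus B$ reduces it by
$$\operatorname{gain}(w)=a\,P\big(d(w)\le k,\ \bar E(B)\big).\tag{2}$$
We need a node with gain of order $1/R$ whenever the gap is large. The difficulty is that conditioning on $\bar E(B)$ makes edges less likely to be kept, and these losses could compound over $k$ layers.

**Special case of two layers or trees.** We begin with the depth used in the experiments of Scholten et al. (2022), and with their tree-shaped receptive fields (proof in Appendix A).

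**Proposition 1.** *Let $\rho\ge1$. If $k\le2$, then on every graph*
$$\Delta_\infty-\Delta(\rho)\le\frac1{1+\rho/R}.$$
*If the paths of length at most $k$ ending at $v$ form a tree, then for every $k$,*
$$\Delta_\infty-\Delta(\rho)\le\frac{\Delta_\infty^2}{\Delta_\infty+\rho/R}\le\frac1{1+\rho/R}.$$

For $\Delta_\infty>0$, the tree bound reads $1/\Delta(\rho)\le1/\Delta_\infty+R/\rho$. The graph and the budget limit the adversary like two resistors in series.

**General case.** Our main result covers all graphs and depths.

**Theorem 1 (Saturation).** *Let $0<\epsilon\le1/2$ and $K=\ln(1/\epsilon)$. For every graph, target and attack surface,*
$$\Delta(\rho)\ge\Delta_\infty-\epsilon\qquad\text{for all }\rho\ge\Gamma R,$$
*where $\Gamma$ may be any of the following:*

- *(a) $\Gamma=\epsilon^{-C/p_d^3}$, for an absolute constant $C$;*
- *(b) $\Gamma=K\exp\sqrt{8kK}$;*
- *(c) $\Gamma=1/\epsilon-1$, in the two cases of Proposition 1.*

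Part (a) is uniform in the depth, and part (b) is uniform in $p_d$. Both follow from a general statement about edge deletion: after a change of measure of bounded relative entropy, the nodes reached in $j$ steps typically still have probability at least of order $q^j$ of being reached that early.

**Theorem 2 (Reached nodes are likely nodes).** *Let $P$ be the law of the kept edges, and let $Q$ be any law on edge sets with $\mathrm{KL}(Q\|P)\le K$. Put $m_j(u)=Q(d(u)\le j)$. When $d(u)<\infty$, define the mass and the deficit of $u$ as the random variables*
$$M(u)=m_{d(u)}(u),\qquad\lambda(u)=\ln\frac{q^{d(u)}}{M(u)}.$$
*Then, with an absolute constant $C_0$,*
$$\text{(a)}\ \ \mathbb E_Q\max_{u:\,d(u)<\infty}\lambda(u)\le1+\frac{C_0K}{p_d^3},\qquad\quad\text{(b)}\ \ \mathbb E_Q\max_{u:\,d(u)\le k}\lambda(u)\le\sqrt{8kK}.$$

*Proof sketch* (proof in Appendix B). The deficit grows only along edges that $Q$ keeps too rarely, and each such edge uses up entropy. Cauchy–Schwarz along a path gives (b). For (a), a node with two good incoming routes gains a factor of about $2/(1+q)$ in mass, which lowers its deficit. A slow climb of the deficit must therefore follow a fixed forest. On a forest, an inequality of Lyons (1992) bounds the probability of such a climb by the entropy spent there. $\square$

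*Proof of Theorem 1.* Part (c) is Proposition 1. For (a) and (b), let $L$ be the corresponding bound in Theorem 2, and suppose $\delta(B)>\epsilon$. The event
$$F=\bar E(B)\cap\{d(w)\le k\text{ for some }w\in W\setminus B\}$$
has probability at least $\delta(B)$. Let $Q$ be the law of the kept edges given $F$. Then $Q\le P/\epsilon$, so $\mathrm{KL}(Q\|P)\le K$.

By Theorem 2, some outcome of positive $Q$-probability has $\lambda(u)\le L$ for all $u$ with $d(u)\le k$. One of these nodes is some $w\in W\setminus B$. Hence $m_k(w)\ge q^ke^{-L}$, and (2) gives
$$\operatorname{gain}(w)=aP(F)\,m_k(w)\ge\delta(B)\,e^{-L}/R.$$
While the gap exceeds $\epsilon$, each step thus multiplies it by at most $1-e^{-L}/R$. Any budget $\rho\ge Ke^LR$ brings it down to $\epsilon$. This proves (b). Since $eK\le e^{K}$, it also proves (a) with $C=C_0+1$. $\square$

## 4 Provable Limits on Gray-box Certificates

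Saturation constrains more than the particular test (1).

A *sampling-based certificate* is a possibly randomized procedure that outputs a radius. It knows $G,v,W,k,p_d,p_a$ and may evaluate $f_v$ on any graph in the support of $\phi(G)$, with no limit on time or samples. It is *sound at level $\alpha$* if, for every $k$-layer message-passing GNN, the probability that it outputs a radius within which $g_v$ can be changed is at most $\alpha$.

We call the prediction *$\epsilon$-reversible* if some graph $G'$, differing from $G$ only in features of $W$, satisfies $p_{v,y}(G')>p_{v,y^*}(G')+2\epsilon$ for some class $y$. Here $G'$ may alter all of $W$.

**Corollary 1 (Largest certifiable radius).** *Let $\epsilon$ and $\Gamma$ be as in Theorem 1. Suppose that the prediction is $\epsilon$-reversible, or that $\Delta_\infty>1/2+\epsilon$. Then a sampling-based certificate that is sound at level $\alpha$ outputs a radius of at least $\lceil\Gamma R\rceil$ with probability at most $\alpha$.*

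Proofs for this section are in Appendix C. Some hypothesis of this kind is necessary: if $\Delta_\infty<1/2$ and $f$ is constant, then (1) certifies every radius.

**Tightness in depth and smoothing parameters.** The following two examples evaluate (1) with exact label probabilities.

**Proposition 2.** *For all $k,p_d,p_a$ and $0<\epsilon<1/2$, there is an $\epsilon$-reversible prediction for which (1) with the multiplicative bound certifies every $\rho<(R-1)\ln2$.*

Thus, for fixed $p_d$ and $\epsilon<1/2$, the best radius that sampling-based certificates attain on $\epsilon$-reversible predictions, over all graphs and GNNs, is $\Theta(R)$ as $R\to\infty$.

**Tightness in the margin.** Shared edges do help when the margin is small.

**Proposition 3.** *Let $p_d=1/2$ and $0<\epsilon\le1/8$. For every $p_a<1$ and all sufficiently large $k$, there is a tree with an $\epsilon$-reversible prediction for which (1) certifies every $\rho\le R/(20\epsilon)$.*

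So the bound for trees in Theorem 1(c) is optimal up to a factor of 20.

**A numerical instance.** Scholten et al. (2022, Figure 3) use $k=2$, $p_d=0.31$ and $p_a=0.794$, which gives $R\approx10.2$. On disjoint two-hop paths, their certificate reaches radius 6. Suppose the attack surface can give another class a lead above $0.8$. Then Corollary 1 with $\Gamma=1.5$ rules out radius 16 for every sampling-based certificate on every graph.

## 5 Discussion

A sparsified graph is again a graph, so Corollary 1 applies to it. For fixed $p_d$, sparsification can push the radius far beyond $R$ only if the attack surface as a whole can no longer reverse the prediction with an appreciable margin.

**The role of paths.** Theorem 1(a) uses more than the fact that a message needs only $k$ coins. Take $2k$ fair coins and one source for each $k$-subset of them, whose message arrives if all its coins are kept. Each message arrives with probability $2^{-k}$, and some message arrives with probability at least $1/2$.

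Let $N$ count the kept coins. Hoeffding's inequality gives $P(N\ge5k/4)\le e^{-k/16}$. It also shows that the probability that a fixed message arrives while $N<5k/4$ is at most $2^{-k}e^{-k/8}$. Hence any $2^ke^{k/16}$ sources succeed with probability at most $2e^{-k/16}$. General systems of coins can therefore gain a factor exponential in $k$, whereas paths in a graph cannot.

**Limitations.** Our proof gives $C\le2\cdot10^6$, so Theorem 1(a) settles the order of growth but has no numerical use. We do not know whether $\Gamma=O(1/\epsilon)$ holds on all graphs, or whether one bound can be uniform in both $k$ and $p_d$. Corollary 1 does not cover other smoothing distributions, certificates that inspect weights, or certificates that are sound only for a restricted architecture.

## 6 Related Work

**Ablation and interception certificates.** The closest result is Proposition 3 of Scholten et al. (2022), which treats $p_d=0$ and builds on randomized ablation (Levine and Feizi, 2020). Hierarchical smoothing (Scholten et al., 2023) uses the same graph-independent expression for $\Delta$. Lai et al. (2024) apply products over paths to collective certificates against node injection. Li and Wang (2025) use deterministic graph partitions, which lie outside our setting. We know of no earlier graph-independent limit on the exact interception certificate for $p_d>0$.

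**Limits of randomized smoothing.** Blum et al. (2020) and Kumar et al. (2020) bound certifiable radii for additive noise in high dimensions. Corollary 1 uses the standard idea of an indistinguishable worst-case classifier (Cohen et al., 2019). Its new ingredient is the small attack set from Theorem 1.

**DNF sparsification.** The event $E(W)$ is a monotone formula in disjunctive normal form (DNF). Improving on Gopalan et al. (2013), Lovett et al. (2020) show that a width-$k$ DNF is $\epsilon$-approximated under the uniform measure by $(2+\frac1k\log\frac1\epsilon)^{O(k)}$ of its terms. Yang (2026, Appendix A) gives approximations under biased measures. For $p_d=1/2$, $p_a=0$ and fixed $\epsilon$, the bound of Lovett et al. yields $2^{O(k)}$ adversarial nodes, while Theorem 1 yields the sharp $O(2^k)$. The example in Section 5, a threshold function like one they use for lower bounds, shows that no theorem on selecting terms of general DNFs can match this.

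**Percolation and influence.** Greedy selection of sources is standard in influence maximization (Kempe et al., 2003). Dewan and Muirhead (2021) use relative entropy along an exploration to bound connection probabilities. Lemma 4 below is a form of the capacity bound of Lyons (1992), and we prove it by the first-hit argument of Benjamini et al. (1995).

## 7 Conclusion

For a fixed deletion probability and error, $O(R)$ adversarial nodes saturate message-interception smoothing on every graph. For predictions that are reversible with a fixed margin, the best radius over all graphs and sampling-based certificates therefore has the order that the multiplicative bound already attains on disjoint paths. Going beyond it requires changing the smoothing distribution or using more knowledge of the network.

## A Two Layers and Tree-shaped Receptive Fields (Proposition 1)

Suppose that every $B$ with positive gap admits a node with gain at least $\beta\,\delta(B)^2$. Then each greedy step raises $1/\delta$ by at least $\beta$, starting from $1/\Delta_\infty\ge1$. It suffices to prove this with $\beta=1/R$ for $k\le2$, and with $\beta=1/(R\Delta_\infty^2)$ for trees. Write $A=\bar E(B)$ and $\delta=\delta(B)>0$.

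**Two layers.** If $v\in W\setminus B$, its gain is $aP(A)\ge a\delta\ge\delta^2/R$. Otherwise, let $U$ be the set of nodes that directly precede $v$ on a path of length at most $k$ from $W\setminus B$. Let $S\subseteq U$ consist of those whose edge to $v$ is kept. Then $\delta\le P(A,\ S\ne\emptyset)$.

Each $u\in U$ yields a node $w\in W\setminus B$ with
$$\operatorname{gain}(w)\ge aq^k\,P(A\mid u\in S).$$
This is clear if $u\in W\setminus B$, with $w=u$. Otherwise $k=2$, and we take a path $w\to u\to v$. Given $u\in S$, the edge between $w$ and $u$ does not affect $A$. Indeed, it can serve only the path $w\to u\to v$, which starts outside $B$, and the path $u\to w\to v$, which is redundant. The inequality then follows from (2).

Now condition on all coins except those of the edges from $U$ to $v$, and write $P'$ for the conditional law. Either $A$ is impossible, or $A=\{S\subseteq U_0\}$ for some $U_0\subseteq U$. In the second case,
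$$\frac1{|U|}\sum_{u\in U}P'(A\mid u\in S)=\frac{|U_0|}{|U|}P'(A)\ge P'(A,\ S\ne\emptyset)^2.$$
Here we used $P'(A,\ S\neq\emptyset)\le|U_0|/|U|$, which holds because a uniform element of $S$, given $S\ne\emptyset$, is uniform in $U$. In the first case both ends of the display vanish. Averaging and applying Jensen's inequality gives some $u$ with $P(A\mid u\in S)\ge\delta^2$.

**Trees.** Discard the nodes outside the receptive field. Represent each $w\in W$ by a new leaf, attached to it by an edge that is kept with probability $a$. For a rooted tree with sets of leaves $B\subseteq W$, put
$$x=P(\bar E(W)),\qquad y=P(\bar E(B)),\qquad z=\max_{w\in W\setminus B}P\big(\bar E(B)\mid w\text{ is joined to the root}\big),$$
with $z=0$ if $W=B$. We show by induction that
$$y-x\le(1-x)\sqrt z.\tag{3}$$

For a single vertex, $(x,y,z)$ is $(0,1,1)$, $(0,0,0)$ or $(1,1,0)$, so (3) holds. Adding an edge above the root multiplies $y-x$ and $1-x$ by the same factor and preserves $z$.

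Gluing two trees at their roots gives $x=x_1x_2$, $y=y_1y_2$ and $z=\max(z_1y_2,z_2y_1)$. Since $x_i\le y_i\le1$, we have $y_i+x_i\le\sqrt{y_i}\,(1+x_i)$. Therefore
$$\begin{aligned}2(y-x)&=(y_1-x_1)(y_2+x_2)+(y_2-x_2)(y_1+x_1)\\&\le\sqrt z\,\big[(1-x_1)(1+x_2)+(1-x_2)(1+x_1)\big]=2\sqrt z\,(1-x).\end{aligned}$$

This proves (3), that is, $z\ge(\delta/\Delta_\infty)^2$. The maximizing leaf is joined to the root with probability at least $aq^k$, so its gain is at least $\delta^2/(R\Delta_\infty^2)$. $\square$

## B Proof of Theorem 2

### B.1 Breadth-first search and entropy

Introduce an *arc* $e=(u,u')$ whenever $u'$ sends messages to $u$, and fix an order on the arcs. Initially only $v$ is discovered. In round $j=0,1,\dots$, go through the arcs $(u,u')$ with $d(u)=j$. If $u'$ is still undiscovered, *query* the arc. If its edge is kept, then $u'$ is discovered, $d(u')=j+1$, and we call $e$ a *discovery arc*. No coin is queried twice, even in an undirected graph.

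Define
$$s_{e,j}=Q(e\text{ is queried in round }j),\qquad t_{e,j}=Q(e\text{ is queried in round }j\text{ and kept}),$$
$$S_{e,j}=\sum_{i\le j}s_{e,i},\qquad T_{e,j}=\sum_{i\le j}t_{e,i},\qquad D_{e,j}=\sum_{i\le j}(qs_{e,i}-t_{e,i})_+.$$
Note that $s_{e,j}\le m_j(u)-m_{j-1}(u)$, where $m_{-1}=0$. Let $H(t,s)=t\ln(t/s)-t+s\ge0$. Terms with $s_{e,j}=0$ are omitted throughout.

**Lemma 1.** *We have*
$$\sum_{e,j}H(t_{e,j},qs_{e,j})\le K\qquad\text{and}\qquad\sum_{e,j}\frac{(qs_{e,j}-t_{e,j})_+^2}{qs_{e,j}}\le2K.$$

*Proof.* The laws of the search transcript under $Q$ and $P$ have relative entropy at most $K$. Expand it by the chain rule, and group the histories by their next query and its round. By convexity, the group $(e,j)$ contributes at least
$$s\,\mathrm{KL}\big(\mathrm{Ber}(t/s)\,\|\,\mathrm{Ber}(q)\big)=H(t,qs)+H(s-t,(1-q)s)\ge H(t,qs),$$
where $s=s_{e,j}$ and $t=t_{e,j}$. The second claim follows from $H(t,s)\ge(s-t)^2/(2s)$ for $t\le s$. $\square$

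**Lemma 2.** *For every arc $e=(u,u')$ and every $j$,*
$$m_{j+1}(u')\ge T_{e,j}+m_j(u)-S_{e,j}.\tag{4}$$
*For $r$ distinct arcs $e_i=(u_i,u')$,*
$$(1-q+rq)\,m_{j+1}(u')\ge\sum_{i=1}^r\big(qm_j(u_i)-D_{e_i,j}\big).\tag{5}$$

*Proof.* With probability $m_j(u)-S_{e,j}$, we have $d(u)\le j$ but $e$ is not queried. Then $u'$ was already discovered, so $d(u')\le j+1$. This event is disjoint from the event that $e$ discovers $u'$ by round $j$, which gives (4).

Multiplying (4) by $q$ and using $qS_{e,j}\le T_{e,j}+D_{e,j}$ yields
$$qm_j(u)-D_{e,j}\le qm_{j+1}(u')+(1-q)T_{e,j}.$$
Sum over the $r$ arcs and use $\sum_iT_{e_i,j}\le m_{j+1}(u')$. $\square$

### B.2 Proof of part (b)

For $t_{e,j}>0$, put $L_{e,j}=\max\{0,\ln(qS_{e,j}/T_{e,j})\}$. If $e=(u,u')$ is a discovery arc in round $j$, then (4) and $m_j(u)\ge S_{e,j}$ give
$$\lambda(u')-\lambda(u)=\ln\frac{qm_j(u)}{m_{j+1}(u')}\le\ln\frac{qS_{e,j}+q\,(m_j(u)-S_{e,j})}{T_{e,j}+(m_j(u)-S_{e,j})}\le L_{e,j}.$$
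Since $\lambda(v)=0$, Cauchy–Schwarz along discovery paths and Jensen's inequality give
$$\mathbb E_Q\max_{u:\,d(u)\le k}\lambda(u)\le\Big(k\sum_{e,j}t_{e,j}L_{e,j}^2\Big)^{1/2}.$$

Fix $e$ and drop it from the notation. For $r>0$, let $J$ be the last index with $L_J>2r$, if there is one. Then
$$(e^{2r}-e^r)\sum_{j:\,L_j>2r}t_j\le(e^{2r}-e^r)T_J\le qS_J-e^rT_J\le\sum_j(qs_j-e^rt_j)_+.$$
Using $e^{2r}-e^r\ge re^r$, we obtain
$$\sum_jt_jL_j^2=\int_0^\infty8r\sum_{j:\,L_j>2r}t_j\,dr\le8\sum_j\int_0^\infty(qs_je^{-r}-t_j)_+\,dr\le8\sum_jH(t_j,qs_j).$$
Summing over the arcs and applying Lemma 1 proves (b). $\square$

### B.3 Levels and costs

We turn to part (a). Set
$$N=\Big\lceil\frac{4\ln(1/q)}{p_d}\Big\rceil,\qquad\eta=\frac{\ln(1/q)}N,\qquad\gamma=\frac\eta{12}.$$
Since $\ln(1/q)\ge p_d$, we have $p_d/5\le\eta\le p_d/4$. Let $X=\{e^{-i\eta}:0\le i\le I\}$, with $I$ so large that every positive $m_j(u)$ is at least $e^{-I\eta}$.

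The *level* of a reached node with $M(u)>0$ is the $x\in X$ with $x\le M(u)<e^\eta x$. Under $Q$, every reached node almost surely has a level. Because $q=e^{-N\eta}$,
$$\operatorname{level}(u)=q^{d(u)}e^{-\eta\lceil\lambda(u)/\eta\rceil}.\tag{6}$$
Since $j\mapsto m_j(u)$ is the distribution function of $d(u)$, we also have
$$Q\big(d(u)<\infty,\ M(u)<y\big)\le y\qquad\text{for all }y>0.\tag{7}$$

For $e=(u,u')$ and $x\in X$, define the *cost*
$$c(e,x)=\max_{j:\ m_j(u)\ge x}\frac{D_{e,j}}{qm_j(u)},$$
with value $0$ if no such $j$ exists. Call $(e,x)$ *cheap* if $c(e,x)\le\gamma$, and *expensive* otherwise. If $e$ is a discovery arc, $u$ has level $x$ and $(e,x)$ is cheap, then (5) with $r=1$ gives
$$\lambda(u')-\lambda(u)\le-\ln(1-c(e,x))\le2c(e,x).\tag{8}$$

The next lemma is a Hardy-type inequality. It prevents the entropy of one arc from being counted at too many levels.

**Lemma 3.** $\ \Sigma:=\sum_e\sum_{x\in X}qx\,c(e,x)^2\le16K/\eta$.

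*Proof.* Fix $e=(u,u')$. Write $m_i=m_i(u)$ and $\kappa_i=(qs_{e,i}-t_{e,i})_+^2/(qs_{e,i})$. From $s_{e,i}\le m_i-m_{i-1}$ we get $\sum_{i\le j}s_{e,i}/\sqrt{m_i}\le2\sqrt{m_j}$. By Cauchy–Schwarz,
$$D_{e,j}^2\le2q\sqrt{m_j}\sum_{i\le j}\kappa_i\sqrt{m_i}.$$
In the definition of $c(e,x)$ we have $m_j\ge\max(x,m_i)$ for all $i\le j$. Hence
$$qx\,c(e,x)^2\le2\sum_i\kappa_i\,\frac{x\sqrt{m_i}}{\max(x,m_i)^{3/2}}.$$
The fraction equals $\sqrt{m_i/x}$ for $x\ge m_i$, and $x/m_i$ otherwise. Its sum over $X$ is at most
$$\frac1{1-e^{-\eta/2}}+\frac1{1-e^{-\eta}}\le2+\frac3\eta\le\frac4\eta.$$
Now sum over the arcs and apply Lemma 1. $\square$

### B.4 A forest that contains every slow climb

A *state* is a pair $(u,x)$ with $x\in X$. It is *visited* if $u$ has level $x$. Let $\ell(u,x)=\min\{j:m_j(u)\ge x\}$.

For each state $(u',qx)$ with $x\in X$, consider the arcs $e=(u,u')$ for which $(e,x)$ is cheap and $\ell(u,x)<\infty$. If there are any, select one with the smallest $\ell(u,x)$. We call the selected pair $(e,x)$ a *link* from $(u,x)$ to $(u',qx)$, with cost $c(e,x)$. Levels decrease along links, and each state has at most one incoming link. The links therefore form a finite deterministic forest.

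**Claim.** *Let $e=(u,u')$ be a discovery arc, where $u$ has level $x$ and $u'$ has level $qx$. If $(e,x)$ is cheap, then it is a link.*

*Proof.* Let $j=d(u)$, and suppose a different arc $(\bar u,u')$ was selected. Then $\ell(\bar u,x)\le\ell(u,x)\le j$, so both $m_j(u)$ and $m_j(\bar u)$ are at least $x$. Both pairs are cheap, so (5) with $r=2$ gives
$$M(u')\ge\frac{2(1-\gamma)}{1+q}\,qx\ge e^{p_d/2-2\gamma}\,qx\ge e^\eta qx.$$
This contradicts the level of $u'$. $\square$

**Blocks.** Let $\psi(z)$ be the total cost of the links leading to the state $z$ from the root of its tree. Call $z$ a *top* if it is a root, or if $\lfloor\psi/(2\gamma)\rfloor$ is larger at $z$ than at its parent. The *block* of a top $z$ is the subtree below $z$, cut off at the next tops. These next tops are its *exits*. The blocks partition the links. Since every link costs at most $\gamma$:

- Every path from a top to one of its exits costs at least $\gamma$.
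- Every chain of links with total cost at least $4\gamma$ contains a path from a top to one of its exits.

Let $\pi_z$ be the probability that $z$ is joined to an exit when links are kept independently with probability $q$.

**Lemma 4 (after Lyons, 1992).** *Take a finite rooted tree with nonnegative edge costs $c_e$ and a set of leaves called exits. Suppose every path from the root to an exit costs at least $\gamma$. If edges are kept independently with probability $q$, then the root is joined to an exit with probability*
$$\pi\le\frac2{(1-q)\gamma^2}\sum_eq^{|e|}c_e^2,$$
*where $|e|$ is the depth of the endpoint of $e$ farther from the root.*

*Proof.* Order the exits depth-first. Let $\nu(y)$ be the probability that $y$ is the first exit joined to the root, and let $\nu(e)$ be the sum of $\nu$ over the exits below $e$. Write $|y|$ for depth and $y\wedge y'$ for the last common ancestor. The variable
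$$Z=\sum_y\nu(y)\,q^{-|y|}\,\mathbf 1[y\text{ is joined to the root}]$$
has mean $\pi$. The event that $y$ is first is independent of the edges between $y\wedge y'$ and any later exit $y'$. Therefore
$$\pi\ge\sum_{y\le y'}\nu(y)\nu(y')\,q^{-|y\wedge y'|}\ge\frac{1-q}2\sum_e\nu(e)^2q^{-|e|},$$
where we used $q^{-n}\ge(1-q)\sum_{i=1}^nq^{-i}$. By Cauchy–Schwarz,
$$\gamma\pi\le\sum_e\nu(e)c_e\le\Big(\frac{2\pi}{1-q}\sum_eq^{|e|}c_e^2\Big)^{1/2}.\qquad\square$$

Let $x_z$ be the level coordinate of a top $z$. A link $(e,x)$ at depth $n$ in its block satisfies $x_zq^n=qx$. Lemma 4 thus gives
$$\sum_zx_z\pi_z\le\frac{2\Sigma}{p_d\gamma^2}.\tag{9}$$

Let $V_z$ indicate that the top $z$ is visited. Let $Y_z$ indicate that its block is *crossed*: some path of links from $z$ to an exit consists of visited states and discovery arcs.

**Lemma 5.** $\ \mathbb E_Q\sum_zY_z\le K+2\Sigma/(\eta\gamma^2)$.

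*Proof.* We first run the search under $P$, keeping the numbers $m_j(u)$ and the forest fixed. The level of a node, if it has one, is known as soon as the node is discovered.

Give every link its own independent coin with success probability $q$. Suppose $e$ is queried from a node of level $x$, the pair $(e,x)$ is a link, and the top of its block has already been visited. Then answer with the coin of that link. Answer all other queries with fresh coins. No coin is used twice, so the search has its law under $P$.

Let $\xi_z$ indicate that the coins in the block of $z$ join $z$ to an exit. Then $Y_z\le V_z\xi_z$. Reveal all coins of a block at the moment its top is visited. They are unused until then, so $\xi_z$ has conditional mean $\pi_z$ given everything revealed earlier. Since $(1+(e-1)\pi_z)e^{-2\pi_z}\le1$, multiplying over the tops in order of visit gives
$$\mathbb E_P\exp\Big(\sum_z(Y_z-2\pi_zV_z)\Big)\le1.$$

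The entropy inequality $\mathbb E_QZ\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^Z$ now yields
$$\mathbb E_Q\sum_zY_z\le K+2\sum_z\pi_z\,\mathbb E_QV_z.$$
By (7), $\mathbb E_QV_z\le e^\eta x_z\le2x_z$. Conclude with (9) and $p_d\ge4\eta$. $\square$

### B.5 Proof of part (a)

Let $\Lambda\ge0$ be the maximal deficit, and let $v=u_0,u_1,\dots$ be the discovery path to a maximizer. Write $e_i=(u_i,u_{i+1})$, and let $x_i$ be the level of $u_i$.

There are at least $\Lambda/\eta-1$ integers $n\ge1$ with $n\eta<\Lambda$. For each of them, let $h$ be the first index with $\lambda(u_h)>n\eta$. Let $b$ be the last index before $h$ with $\lambda(u_b)\le(n-1)\eta$. We distinguish two cases.

**Case 1: some $(e_i,x_i)$ with $b\le i<h$ is expensive.** We have $\lambda(u_i)\le n\eta$ and $\lambda(u_{i+1})>(n-1)\eta$. Put $r=n-\lceil\lambda(u_i)/\eta\rceil\ge0$. By (6),
$$M(u_{i+1})<qx_i\,e^{(1-r)\eta}.$$
Different values of $n$ give different triples $(e_i,x_i,r)$. By (7), the expected number of $n$ in this case is at most
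$$\sum_{(e,x)\text{ expensive}}\ \sum_{r\ge0}qx\,e^{(1-r)\eta}\le\frac2\eta\sum_{(e,x)\text{ expensive}}qx\le\frac{2\Sigma}{\eta\gamma^2}.$$

**Case 2: all these pairs are cheap.** By (8), each step raises the deficit by at most $2\gamma$. Hence $h\ge b+2$ and
$$\lambda(u_{h-1})-\lambda(u_{b+1})>\eta-4\gamma=8\gamma.$$
The nodes $u_{b+1},\dots,u_{h-1}$ have deficits in $((n-1)\eta,n\eta]$. By (6), their levels decrease by exactly the factor $q$ at each step. By the Claim, they follow a chain of links, and by (8) this chain costs more than $4\gamma$. It therefore crosses a block.

Different values of $n$ use disjoint sets of nodes here, and so they cross different blocks. The number of $n$ in this case is at most $\sum_zY_z$.

Combining both cases with Lemmas 3 and 5 gives
$$\mathbb E_Q\Lambda\le\eta\Big(1+K+\frac{4\Sigma}{\eta\gamma^2}\Big)\le\eta(1+K)+\frac{9216\,K}{\eta^3}.$$
Since $p_d/5\le\eta\le1/4$, part (a) holds with $C_0=1.2\cdot10^6$. $\square$

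## C Proofs of Section 4

**Adding a trigger.** Choose a feature vector $\tau$ different from the ablation token and from all features in $G$. Given a GNN $f$ and a class $y$, define $f^{\tau,y}$ by adding one channel. This channel indicates the input $\tau$ and is propagated by taking maxima over each node and its neighbors. The output is $y$ if the channel is on, and the output of $f$ otherwise. This is a $k$-layer message-passing GNN, and it agrees with $f$ on the support of $\phi(G)$.

*Proof of Corollary 1.* By Theorem 1, there is $B\subseteq W$ with $|B|\le\lceil\Gamma R\rceil$ and $P(E(W)\setminus E(B))\le\epsilon$. Let $G''$ arise from $G$ by giving all nodes of $B$ the feature vector $\tau$.

Suppose the prediction is $\epsilon$-reversible, with witnesses $G'$ and $y$. Compare $f^{\tau,y}$ on $\phi(G'')$ with $f$ on $\phi(G')$, using the same coins. On $E(B)$ the former predicts $y$, and on $\bar E(W)$ they agree. The remaining event has probability at most $\epsilon$, so the lead of $y$ over $y^*$ drops by at most $2\epsilon$ and stays positive. If instead $\Delta_\infty>1/2+\epsilon$, take any $y\ne y^*$ and note that $P(E(B))>1/2$.

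In both cases, the smoothed prediction of $f^{\tau,y}$ changes within radius $\lceil\Gamma R\rceil$. The certificate has the same output distribution for $f$ and $f^{\tau,y}$. Its soundness for $f^{\tau,y}$ proves the claim. $\square$

For both examples, we add a trigger for class 2 to the constant classifier with output 1. Then $p_{v,1}(G)=1$, so (1) holds exactly when $\Delta(\rho)<1/2$. Placing $\tau$ on all of $W$ shows that the prediction is $\epsilon$-reversible whenever $\Delta_\infty>1/2+\epsilon$.

*Proof of Proposition 2.* Attach $n$ otherwise disjoint paths of length $k$ to $v$, and let $W$ be their far ends. Then $\Delta_\infty\to1$ as $n\to\infty$. For $\rho\le n$, both $\Delta(\rho)$ and the multiplicative bound equal
$$1-(1-1/R)^\rho\le1-e^{-\rho/(R-1)}.$$
This is less than $1/2$ for $\rho<(R-1)\ln2$. $\square$

*Proof of Proposition 3.* Put $t=k-2$, $\mu=\ln2-\ln(1-4\epsilon)$ and $n=\lceil\mu t/2\rceil$. Give $v$ exactly $n$ children, each the root of a complete binary tree of height $t$. Call the $n2^t$ leaves *anchors*. Give each anchor $L$ children, and let these form $W$.

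If the anchors are marked independently with probability $\sigma$, then $v$ is joined to a marked anchor with probability
$$J(\sigma)=1-\big(1-\tfrac12\Phi^t(\sigma)\big)^n,$$
where $\Phi^t$ is the $t$-th iterate of $\Phi(s)=1-(1-s/2)^2$. The identity $1/\Phi(s)=1/s+1/(4-s)$ gives
$$1/\Phi^t(\sigma)\ge1/\sigma+t/4\qquad\text{and}\qquad t\,\Phi^t(1)\to4.$$
Hence $J(1)\to1-e^{-\mu}=1/2+2\epsilon$. For large $k$, and then large $L$, we obtain $\Delta_\infty=J(1-(1-a/2)^L)>1/2+\epsilon$.

Now let the adversary control $b_i$ children of anchor $i$. A perturbed message arrives with probability
$$\mathbb E\Big[1-(1-a/2)^{\sum_{i\text{ joined to }v}b_i}\Big].$$
As a function of real $b_i$, this is concave. It is also invariant under the automorphisms of the tree, which act transitively on the anchors. It is therefore at most its value at $b_i=\rho/(n2^t)$. For $\rho\le R/(20\epsilon)$, where $R=2^{t+2}/a$, this gives $\Delta(\rho)\le J(\sigma)$ with
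$$\sigma=1-(1-a/2)^{\rho/(n2^t)}\le\frac{\rho\,a\ln2}{n2^t}\le\frac1{7\epsilon n}.$$
Consequently,
$$\frac n2\,\Phi^t(\sigma)\le\frac1{14\epsilon+t/(2n)}\longrightarrow\frac1{14\epsilon+1/\mu}.$$

For $\epsilon\le1/8$ we have $\mu-\ln2\le8\epsilon\ln2$, so $1/\ln2-1/\mu\le8\epsilon/\ln2<14\epsilon$. The limit above is thus smaller than $\ln2$, and $\Delta(\rho)<1/2$ for all sufficiently large $k$. $\square$
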